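# A Short Proof of the Asymptotic Laws for Content Replication and Delivery on a Grid, with Corrections for Nearly Full Caches

Claude

*Autonomous unpublished manuscript*

*Abstract*—Gitzenis, Paschos and Tassiulas derived scaling laws for the link capacity needed when $N=4^\nu$ identical nodes on a square torus, each caching $K$ whole files, request $M$ files by unicast. We give a short, self-contained proof. For every popularity distribution, two explicit expressions determine the optimal average and worst link loads, up to absolute multiplicative and additive constants. The lower bounds come from counting and Hölder's inequality, and a greedy placement matches them. The Zipf laws follow by substitution, without solving an optimization problem. For fixed $K$ and a fixed Zipf exponent, they coincide with the original laws when $M\le(1-\epsilon)KN$. For $M\sim KN$, some of the original statements are false, and we prove the correct ones.

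*Index Terms*—Caching, content replication, link capacity, multihop networks, scaling laws, Zipf law.

## I. INTRODUCTION

Caching shortens the routes of a multihop wireless network, since a request can be served by a nearby replica. Whether this keeps the link loads bounded as the network grows depends on the storage available and on how unevenly the files are requested.

Gitzenis, Paschos and Tassiulas [1] studied this question on a square grid. Their main result is an order-optimal replication and delivery scheme, together with the scaling laws of its link load under Zipf popularity. We reprove this result by a shorter route, and correct it where it fails. Section II reviews earlier work and Section III fixes the model. Our contributions, all within that model, are as follows:

1) We bound the average and the worst link load from below, in closed form, for any popularity distribution (Section IV-A).

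2) We match both bounds, up to constants, by a greedy scheme that sends each file to a least occupied row (Sections IV-B to IV-D).

3) We obtain the Zipf laws for all ratios of content to storage in one computation (Section V-A).

4) We identify three statements of [1] that fail when the caches are nearly full, and replace them (Section V-B).

Appendices A and B contain all the proofs. No result of [1] is assumed.

### A. Asymptotic Notation

For nonnegative $f$ and $g$, we write $f=O(g)$, or $g=\Omega(f)$, if $f\le cg$ throughout the parameter range under discussion. If both $f=O(g)$ and $g=O(f)$, we write $f=\Theta(g)$. The constant $c$ may depend only on parameters that are declared fixed. Along a sequence of networks with $N\to\infty$, $f\sim g$ means $f/g\to1$.

## II. PROBLEM BACKGROUND & RELATED WORK

With random source-destination pairs, the multihop throughput per node is $O(1/\sqrt N)$ [2]. Replication can improve on this. In the plane, the mean distance to a replica is minimized by densities proportional to the power $2/3$ of popularity [3], a counterpart of the square-root rule for peer-to-peer search [4].

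The closest work is [1], whose statements we cite by their numbers in the arXiv version. Its proof has two long parts. The first solves a convex program for the densities, and estimates, regime by regime, the two indices at which the solution is truncated. The second places replicas in a diagonal scanning order, and bounds the worst link by matching the replicas of different rows.

Growing caches were treated in [5], and the account in [6, Ch. 6] uses the same reduction to densities. Related laws are known for given cache contents [7], for random networks with a pooled storage constraint [8], and for files split across nodes [9]. Those models differ from the present one, in which we know of no other proof of the worst-link laws.

Our argument removes both long parts. The spare storage supplies an explicit cut-off that is accurate enough, so no indices have to be estimated. One summation by parts replaces the scanning order and the matching.

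Several ingredients come from earlier work. From [1] we keep the density relaxation and its hop-count bound (Lemma 1, with a shorter proof), the lattices with power-of-two spacing, and the idea of treating the first file of a row separately. Choosing a least occupied row is Graham's list scheduling rule [10]. Our routes are the usual dimension-order routes.

## III. BASIC DEFINITIONS AND THE GENERAL PROBLEM

### A. Network, Files and Delivery

Let $L=2^\nu$ with $\nu\ge2$. The network is the torus $\mathbb Z_L^2$, with $N=L^2$ nodes and $2N$ undirected links between neighbors. There are $M$ files of unit size, and the cache size $K$ is an integer with $1\le K<M\le KN$. Every node requests file $m$ at rate $p_m$, where
$$p_1\ge\dots\ge p_M>0,\qquad \sum_m p_m=1 .$$

A *placement* stores each file $m$ at $W_m\ge1$ distinct nodes. A *routing* divides each node's requests for $m$ among paths to nodes that store $m$. Delivery is unicast, so the load $C_\ell$ of link $\ell$ is the total rate of the paths that cross it.

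### B. Replication-Routing Problems

The following problems are those of [1]. In the first three, we optimize over placements and routings.

**PROBLEM 1 [WN]:** *Minimize $\max_\ell C_\ell$, with at most $K$ files per node.*

**PROBLEM 2 [AN]:** *Minimize $\operatorname{avg}_\ell C_\ell$, with at most $K$ files per node.*

**PROBLEM 3 [AT]:** *Minimize $\operatorname{avg}_\ell C_\ell$, with at most $KN$ replicas in total.*

**PROBLEM 4 [CD]:** *Minimize $\frac{\sqrt2}{6}(D-1)$, where*
$$D\triangleq\sum_m p_m\sqrt{N/W_m},$$
*over real numbers $W_m\in[1,N]$ with $\sum_m W_m\le KN$.*

A star marks an optimal value. An average is at most a maximum, and AT relaxes AN, so $C^{\mathrm{AT}\star}\le C^{\mathrm{AN}\star}\le C^{\mathrm{WN}\star}$.

## IV. DENSITY-BASED BOUNDS AND A MATCHING SCHEME

The results of this section hold for every popularity distribution. They are proved in Appendix A.

### A. Spare Storage and Lower Bounds

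After every file is stored once, $KN-M$ slots remain. Define
$$S\triangleq KN-M+1,\qquad J\triangleq\min\{M,S\}.$$
In all four problems, the storage constraint gives
$$\sum_m (W_m-1)\le S-1,\qquad\text{and hence}\qquad \sum_{m\le J}W_m\le 2S. \tag{1}$$
Thus fewer than $S$ files can have a second replica. This suggests separating the first $J$ files from the rest. Let
$$\alpha\triangleq\Big(\frac1S\sum_{m\le J}p_m^{2/3}\Big)^{3/2},\qquad \beta\triangleq\frac1S\sum_{m\le J}p_m,\qquad T\triangleq\sum_{m>J}p_m,$$
and
$$\Phi\triangleq\sqrt N\,(S\alpha+T),\qquad \Psi\triangleq N\beta. \tag{2}$$
The quantity $\Phi$ measures how far requests must travel. The quantity $\Psi$ measures how much traffic must converge on a single replica.

**LEMMA 1 [HOP COUNT]:** $C^{\mathrm{CD}\star}\le C^{\mathrm{AT}\star}$.

**LEMMA 2 [DENSITY BOUND]:** $C^{\mathrm{CD}\star}\ge\Phi/12-1/4$.

**LEMMA 3 [REPLICA BOTTLENECK]:** *For every placement, routing and file $m$,*
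$$\max_\ell C_\ell\ge\frac{p_m}{4}\Big(\frac N{W_m}-1\Big). \tag{3}$$
*Consequently, $C^{\mathrm{WN}\star}\ge\Psi/8-1/4$.*

### B. Replica Counts

We share half of the spare storage in proportion to $p_m^{2/3}$, and half in proportion to $p_m$. Precisely, set
$$y_m\triangleq\frac12\Big[\Big(\frac{p_m}{\alpha}\Big)^{2/3}+\frac{p_m}{\beta}\Big],\qquad W_m\triangleq\min\{N,4^{k_m}\}, \tag{4}$$
where $k_m\ge0$ is the largest integer with $4^{k_m}<1+y_m$. For the analysis, let $q_m\triangleq\alpha$ for $m\le J$, and $q_m\triangleq p_m$ for $J<m\le M$.

**LEMMA 4 [REPLICA COUNTS]:** *For the counts (4):*

*(a) $W_m$ and $q_m$ are non-increasing in $m$, and $\sum_m W_m\le KN$;*

*(b) $\sqrt N\sum_m q_mW_m\le2\Phi$;*

*(c) if $W_m<N$, then $p_m\le23\,q_mW_m^{3/2}$ and $p_m\le8\beta W_m$.*

### C. Replication Policy Design: Greedy Placement

Let $a_m\triangleq\sqrt{W_m}$ and $s_m\triangleq L/a_m$. Both are powers of two. File $m$ will occupy a lattice of spacing $s_m$, which has $a_m$ nodes in each of $a_m$ rows.

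---

**Algorithm 1 [Greedy Placement]:** For $m=1,\dots,M$:

1. Choose a row that currently holds the fewest replicas.
2. Choose a node $v$ of that row with a free slot.
3. Store $m$ at every node of $v+s_m\mathbb Z^2 \pmod L$.

---

Ties are broken arbitrarily.

**LEMMA 5 [VALIDITY AND BALANCE]:** *Algorithm 1 places every file and stores at most $K$ files per node. If $\mathcal F$ is the set of files in a given row, excluding the first one placed there, then*
$$\sum_{m\in\mathcal F}q_ma_m\le\frac1L\sum_m q_mW_m. \tag{5}$$

### D. Routing and Optimality

A request for $m$ moves up its column until it is in a row that contains $m$. It then moves right until it is at a replica. Either leg may be empty.

**THEOREM 6 [CAPACITY FOR ARBITRARY POPULARITY]:** *In the model of Section III,*
$$\frac{\Phi}{12}-\frac14\le C^{\mathrm{CD}\star}\le C^{\mathrm{AT}\star}\le C^{\mathrm{AN}\star}\le23\,\Phi,$$
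$$\max\Big\{\frac{\Phi}{12},\frac{\Psi}{8}\Big\}-\frac14\le C^{\mathrm{WN}\star}\le46\,\Phi+8\,\Psi .$$
*Algorithm 1 with the above routing meets both upper bounds. It is therefore optimal for AT, AN and WN simultaneously, up to absolute multiplicative and additive constants.*

## V. ASYMPTOTIC LAWS FOR ZIPF POPULARITY

The results of this section are proved in Appendix B.

### A. Zipf Law and Link Capacity

Fix $\tau\ge0$, and let
$$p_m=\frac{m^{-\tau}}{H_\tau(M)},\qquad H_\tau(n)\triangleq\sum_{j=1}^n j^{-\tau}.$$
Substituting into (2) produces the functions $F$ and $G$ of Table I.

**TABLE I.** The scaling functions, with $J=\min\{M,\,KN-M+1\}$.

| Exponent | $F$ | $G$ | Order of $F$ when $J=\Theta(M)$ |
|---|---|---|---|
| $\tau<1$ | $\sqrt M$ | $(M/J)^\tau$ | $\sqrt M$ |
| $\tau=1$ | $\sqrt M\,\dfrac{\log(2M/J)}{\log M}$ | $\dfrac{M\log(2J)}{J\log M}$ | $\dfrac{\sqrt M}{\log M}$ |
| $1<\tau<3/2$ | $\sqrt M\,J^{1-\tau}$ | $M/J$ | $M^{3/2-\tau}$ |
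| $\tau=3/2$ | $\sqrt{M/J}\,\log^{3/2}(2J)$ | $M/J$ | $\log^{3/2}M$ |
| $\tau>3/2$ | $\sqrt{M/J}$ | $M/J$ | $1$ |

**THEOREM 7 [ZIPF LAWS]:** *In the model of Section III, fix $\tau\ge0$, and let $C$ be any of $C^{\mathrm{CD}\star}$, $C^{\mathrm{AT}\star}$, $C^{\mathrm{AN}\star}$. Uniformly in $K$, $M$ and $N$,*
$$1+C=\Theta\Big(1+\frac F{\sqrt K}\Big),\qquad 1+C^{\mathrm{WN}\star}=\Theta\Big(1+\frac F{\sqrt K}+\frac GK\Big). \tag{6}$$
*If $K$ is also fixed, then*
$$C=\Theta(F),\qquad C^{\mathrm{WN}\star}=\Theta(F+G). \tag{7}$$

**COROLLARY 8 [CAPACITY WITH SPARE STORAGE]:** *Fix $\tau$, $K$ and $\epsilon\in(0,1)$, and let $M\le(1-\epsilon)KN$. Then all four optimal values have the order shown in the last column of Table I.*

### B. Discussion on Asymptotic Laws

Here $K$ and $\tau$ are fixed, as in [1]. Corollary 8 gives the laws of [1, Theorems 17 and 19], including their extension to AN and WN.

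For $M\sim KN$, we eventually have $J=KN-M+1$. The column $F$ then gives the laws of [1, Theorem 20] for $\tau<1$ and for $1<\tau\le3/2$. It also gives the law $\Theta(\sqrt M)$ of [1, Table III] for $KN-M=O(1)$ and every $\tau$.

At $\tau=3/2$, some laws of [1] are written in terms of $\log r$, where $r\ln r\sim KN-M$. In those regimes $\log r=\Theta(\log J)$. We do not rederive the estimates of the truncation indices, which are intermediate steps in [1] and are not needed here.

The remaining capacity laws of [1] all concern $M\sim KN$, and they need correction.

1) *The case $\tau=1$.* The stated law is $\Theta(\sqrt M)$. The correct law has the additional factor $\log(2M/J)/\log M$, which tends to zero when, for example, $J\sim M/\log M$.

2) *The case $\tau>3/2$.* The stated law divides $\sqrt M$ by $(KN-M)^{3(\tau-1)/(2\tau)}$. The correct exponent is $1/2$, which is also the one reached at the end of the proof in [1]. Indeed, file 1 has at most $S$ replicas, so it alone contributes $\Omega(\sqrt{N/S})$.

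3) *The worst link.* Section V-E of [1] asserts that WN always obeys the same law as CD. By (7), this holds exactly when $G=O(F)$. For a direct counterexample, take $M=KN$ and $\tau>1$. File 1 is stored once, so (3) forces a load $\Omega(N)$, whereas the stated law is $\Theta(\sqrt N)$.

### C. The Canonical Placement

This subsection is not needed for the laws. It addresses the guarantees that [1] states for its own scheme.

Call a scheme *canonical* if it has the following form. The optimal counts of CD are rounded down to powers of four, written $N/s_m^2$. File $m$ is stored on a translate of $s_m\mathbb Z^2$, with at most $K$ files per node. Each replica serves an $s_m\times s_m$ square of nodes nearest to it, along shortest paths inside the square with at most one turn. The scheme of [1] is of this form.

**PROPOSITION 9 [CANONICAL SCHEMES]:** *For any popularity distribution, every canonical scheme satisfies*
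$$\operatorname{avg}_\ell C_\ell\le\frac12+\frac{3\sqrt2}{2}\,C^{\mathrm{CD}\star}$$
*and, if $M<KN$,*
$$\max_\ell C_\ell\le\frac{10\,KN}{KN-M}\big(1+3\sqrt2\,C^{\mathrm{CD}\star}\big).$$
*However, for Zipf popularity with $\tau=1$, $K=1$ and $S=\sqrt N$, every canonical scheme has $\max_\ell C_\ell=\Omega(N^{2/3}/\log N)$, while $C^{\mathrm{WN}\star}=\Theta(\sqrt N)$.*

The first bound gives [1, Theorem 9] with its constants. The second gives the worst-link optimality of [1, Theorem 10] for $M\le(1-\epsilon)KN$, with constants depending only on $\epsilon$ and with no scanning order required.

The example shows that this optimality fails without a restriction on $M$, since the additive term allowed in [1] is $3+K^{-1}\sum_m p_m^{2/3}\le 3+M^{1/3}$. Algorithm 1 avoids the failure through the term $p_m/\beta$ in (4).

## VI. CONCLUSIONS & FUTURE WORK

On the torus with $4^\nu$ nodes, the optimal link loads are determined, up to constants, by the travel distance $\Phi$ and the traffic per replica $\Psi$. The second is bounded unless the spare storage is small compared with $N$. This explains why the average and the worst link obey the same laws until the caches are nearly full.

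We have not optimized the constants. It would be useful to reduce them, and to find an equally simple placement for tori whose side is not a power of two.

## APPENDIX A

**Proof of Lemma 1:** Fix a placement and a file with $W$ replicas. Let $N_k$ count the nodes within $k$ hops of a replica. Then $N_0=W$ and $N_k\le W(2k^2+2k+1)$. For $k\ge1$, the midpoint of $[N_{k-1},N_k]$ is therefore at most $W(2k^2+1)$.

The function $f(t)=\sqrt{t/(2W)}-\sqrt2/3$ is increasing, so its value at that midpoint is at most $\sqrt{k^2+1/2}-\sqrt2/3\le k$. Since $f$ is concave, its integral over the interval is at most $k(N_k-N_{k-1})$. Hence the distances from all nodes to their nearest replicas sum to
$$\sum_{k\ge1}k(N_k-N_{k-1})\ge\int_W^N f(t)\,dt=\frac{\sqrt2}{3}N\Big(\sqrt{N/W}-1\Big).$$
Weight this by $p_m$, sum over the files, and divide by the $2N$ links. The average load is at least $\frac{\sqrt2}{6}(D-1)$, and the counts of any AT solution are feasible for CD. ∎

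**Proof of Lemma 2:** Take any counts feasible for CD. By Hölder's inequality and (1),
$$S\alpha^{2/3}=\sum_{m\le J}\Big(\frac{p_m}{\sqrt{W_m}}\Big)^{2/3}W_m^{1/3}\le\Big(\frac D{\sqrt N}\Big)^{2/3}(2S)^{1/3},$$
so $\sqrt N\,S\alpha\le\sqrt2\,D$.

By (1), fewer than $S$ files have $W_m\ge2$. The other files have total popularity at least $T$, so $\sqrt N\,T\le\sqrt2\,D$.

Adding the two bounds gives $\Phi\le2\sqrt2\,D$. Thus $\frac{\sqrt2}{6}(D-1)\ge\Phi/12-1/4$. ∎

**Proof of Lemma 3:** Write $C=\max_\ell C_\ell$. The requests of the $N-W_m$ nodes that lack file $m$ must cross a link incident to one of its replicas. There are at most $4W_m$ such links, which proves (3).

As $p_m\le1$, it follows that $Np_m\le(4C+1)W_m$. Summing over $m\le J$ and using (1), we get $S\Psi\le2S(4C+1)$. ∎

**Proof of Lemma 4:** If $J<m\le M$, then $J=S$, so $\alpha$ and $\beta$ are power means of $p_1,\dots,p_S$. Both are then at least $p_m$, which gives $y_m\le1$ and $W_m=1$. This also shows that $q_m$ is non-increasing. The counts $W_m$ are non-increasing because the $y_m$ are.

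By the definitions of $\alpha$ and $\beta$,
$$\sum_m(W_m-1)<\sum_{m\le J}y_m=S.$$
The left side is an integer, so $\sum_mW_m\le M+S-1=KN$. This proves (a).

By (1), $\sum_mq_mW_m\le2S\alpha+T$, which proves (b).

If $W_m<N$, then $4W_m\ge1+y_m$. So $8W_m$ exceeds both $(p_m/\alpha)^{2/3}$ and $p_m/\beta$. This gives the second inequality of (c) and, since $8^{3/2}<23$, the first for $m\le J$. For $m>J$, the first holds because $q_m=p_m$. ∎

**Proof of Lemma 5:** Consider the moment just before file $m$ is placed. Every earlier spacing divides $s_m$, so the current placement is invariant under translation by $s_m\mathbb Z^2$. By Lemma 4(a), fewer than $KN$ replicas have been placed, so a least occupied row has a node $v$ with a free slot. By invariance, every node of $v+s_m\mathbb Z^2$ has a free slot, which proves validity. Also by invariance, every row that receives $m$ is a least occupied row.

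Now fix a row. We claim that, for $1\le k\le M$,
$$\sum_{m\in\mathcal F,\ m\le k}a_m\le\frac1L\sum_{m\le k}W_m. \tag{8}$$
Let $m_1<\dots<m_i$ be the files of the row with index at most $k$. We may assume $i\ge2$. Just before $m_i$ was placed, the row held $a_{m_1}+\dots+a_{m_{i-1}}$ replicas. This was at most the average over the $L$ rows, and hence at most the right side of (8). Since $a_{m_i}\le a_{m_1}$, the same bound holds for $a_{m_2}+\dots+a_{m_i}$, which is the left side.

Set $q_{M+1}=0$. Multiplying (8) by $q_k-q_{k+1}\ge0$ and summing over $k$ gives (5). ∎

**Proof of Theorem 6:** The lower bounds follow from Lemmas 1–3. For the upper bounds, ignore the files with $W_m=N$, which generate no traffic. Lemma 4(b) and (c) give
$$\sum_{m:\,W_m<N}p_ms_m\le23\sqrt N\sum_mq_mW_m\le46\,\Phi. \tag{9}$$

*Average link.* A request for $m$ travels $s_m-1$ hops on average. The average load is thus $\frac12\sum_mp_m(s_m-1)\le23\,\Phi$.

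*Column links.* A column link carries the requests for $m$ of fewer than $s_m$ nodes. By (9), its load is at most $46\,\Phi$.

*Row links.* A row link carries requests for $m$ only if its row contains $m$. These requests all go to one replica, which serves $s_m^2$ nodes. By Lemma 4(c), their rate is at most
$$p_ms_m^2=\frac{Np_m}{W_m}\le\min\{8\,\Psi,\ 23\,Nq_ma_m\}.$$
Use the first bound for the first file of the row, and the second for the others. By (5) and Lemma 4(b), the load is at most
$$8\,\Psi+23\,\frac NL\sum_mq_mW_m\le8\,\Psi+46\,\Phi.\qquad∎$$

*Remark:* Lemmas 2 and 4 and inequality (9) hold for every integer $N$, and (9) gives $D-1\le46\,\Phi$. The estimates of $C^{\mathrm{CD}\star}$ in Theorems 6 and 7 therefore do not require $N$ to be a power of four.

## APPENDIX B

**Proof of Theorem 7:** Comparison with an integral shows that $H_\sigma(n)$ has order $n^{1-\sigma}$, $\log(2n)$ or $1$, according as $\sigma<1$, $\sigma=1$ or $\sigma>1$.

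Since $KN=M+S-1=\Theta(\max\{M,S\})$, we have $N/S=\Theta(M/(KJ))$. Moreover, $T>0$ only if $S<M$, and then $N=\Theta(M/K)$. Substitution into (2) gives
$$\Phi=\Theta\Big(\sqrt{\frac MK}\,\frac{B}{H_\tau(M)}\Big),\qquad \Psi=\Theta\Big(\frac{M}{KJ}\,\frac{H_\tau(J)}{H_\tau(M)}\Big)=\Theta\Big(\frac GK\Big),$$
where
$$B\triangleq\frac{H_{2\tau/3}(J)^{3/2}}{\sqrt J}+\sum_{J<m\le M}m^{-\tau}.$$

**Case** $\tau<3/2$: The first term of $B$ has order $J^{1-\tau}$, as does $\int_J^{2J}t^{-\tau}dt$. The second has the order of $\int_{2J}^{2M}t^{-\tau}dt$. Hence $B=\Theta\big(\int_J^{2M}t^{-\tau}dt\big)$. As $J\le M$, this has order $M^{1-\tau}$, $\log(2M/J)$ or $J^{1-\tau}$, according as $\tau<1$, $\tau=1$ or $\tau>1$.

**Case** $\tau\ge3/2$: The second term of $B$ is $O(J^{-1/2})$, so the first determines the order. It is $J^{-1/2}\log^{3/2}(2J)$ for $\tau=3/2$, and $J^{-1/2}$ for $\tau>3/2$.

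In each case $\Phi=\Theta(F/\sqrt K)$, and Theorem 6 yields (6).

Now fix $K$. To remove the additive ones in (6), it suffices to show that $F$ and $C^{\mathrm{CD}\star}$ are both $\Omega(1)$. For $F$, this follows from Table I and $1\le J\le M$. For CD, the densities $d_m=W_m/N$ lie in $(0,1]$ and sum to at most $K$, so $\sum_mp_md_m\le\sum_{m\le K}p_m$. Using $d^{-1/2}-1\ge(1-d)/2$ and $M>K$, we obtain
$$D-1\ge\frac12\sum_{m>K}p_m\ge\frac12\Big(1-\frac{H_\tau(K)}{H_\tau(K+1)}\Big)>0.$$
This proves (7). ∎

**Proof of Corollary 8:** Here $S\ge\epsilon KN\ge\epsilon M$, so $J=\Theta(M)$ and $G=O(1)=O(F)$. Apply (7). ∎

**Proof of Proposition 9:** The optimal densities of CD are
$$d_m=\min\big\{1,\ \max\{1/N,\ (p_m/\theta)^{2/3}\}\big\}, \tag{10}$$
where $\theta>0$ is chosen, by continuity, so that $\sum_md_m=K$. Indeed, $d_m$ is the unique minimizer of $2p_md^{-1/2}+\theta d$ on $[1/N,1]$. Put
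$$D^\star=\sum_mp_md_m^{-1/2}=1+3\sqrt2\,C^{\mathrm{CD}\star}.$$
Rounding gives $s_m\le2d_m^{-1/2}$, so $\sum_mp_ms_m\le2D^\star$.

*Average link.* The mean distance to a lattice of spacing $s_m\ge2$ is $s_m/2$. The average load is therefore at most $\frac14\sum_mp_ms_m\le D^\star/2$.

*Worst link.* By symmetry, consider a row link, and a file with $s_m>1$. The link carries requests for $m$ from at most $s_m^2$ nodes if its row contains $m$, and from at most $s_m$ nodes otherwise. Since $d_m<1$, (10) gives $p_ms_m^2\le8\theta/s_m$. A row has $KL$ slots, so the values $1/s_m$ of its files sum to at most $K$. The load is thus at most $2D^\star+8\theta K$.

The files with $d_m>1/N$ have total density at least $K-M/N$, and each satisfies $\theta d_m\le p_md_m^{-1/2}$. Hence $\theta(K-M/N)\le D^\star$, which gives the second bound.

*The example.* Here $F$ and $G$ are both $\Theta(\sqrt N)$, so $C^{\mathrm{WN}\star}=\Theta(\sqrt N)$ by (7). Formula (10) gives $d_m\ge m^{-2/3}d_1$. By (1),
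$$2S\ge N\sum_{m\le S}d_m\ge S^{1/3}Nd_1 .$$
So a canonical scheme gives file 1 at most $2S^{2/3}=2N^{1/3}$ replicas. As $p_1=\Theta(1/\log N)$, (3) forces a load $\Omega(N^{2/3}/\log N)$. ∎

## REFERENCES

[1] S. Gitzenis, G. S. Paschos, and L. Tassiulas, "Asymptotic laws for joint content replication and delivery in wireless networks," arXiv:1201.3095; journal version in *IEEE Trans. Inf. Theory*, vol. 59, no. 5, 2013. All comparisons above refer to the arXiv version.

[2] P. Gupta and P. R. Kumar, "The capacity of wireless networks," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

[3] S. Jin and L. Wang, "Content and service replication strategies in multi-hop wireless mesh networks," in *Proc. ACM MSWiM*, 2005.

[4] E. Cohen and S. Shenker, "Replication strategies in unstructured peer-to-peer networks," in *Proc. ACM SIGCOMM*, 2002.

[5] S. Gitzenis, G. S. Paschos, and L. Tassiulas, "Enhancing wireless networks with caching: Asymptotic laws, sustainability & trade-offs," *Computer Networks*, 2014.

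[6] G. Paschos, G. Iosifidis, and G. Caire, "Cache optimization models and algorithms," *Found. Trends Commun. Inf. Theory*, vol. 16, no. 3–4, pp. 156–345, 2020.

[7] U. Niesen, D. Shah, and G. Wornell, "Caching in wireless networks," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[8] M. Mahdian and E. Yeh, "Throughput and delay scaling of content-centric ad hoc and heterogeneous wireless networks," arXiv:1504.03754, 2015.

[9] A. Liu, V. Lau, and G. Caire, "Cache-induced hierarchical cooperation in wireless device-to-device caching networks," arXiv:1612.07417, 2016.

[10] R. L. Graham, "Bounds for certain multiprocessing anomalies," *Bell Syst. Tech. J.*, vol. 45, no. 9, 1966.
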